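\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{When an excluded first treatment identifies later effects under latent sequential ignorability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under latent sequential ignorability, the confounder of later treatment in one initial arm is the response recorded in the other arm. Existing sharp bounds use only the margin of that response. We ask what the other arm's outcomes add when the initial treatment affects the outcome only through the later treatment. For two binary treatments, a response with $K$ levels, an outcome with $L$ levels and a specified response coupling with connected support, we classify the identified set for the population effect at almost every parameter value. The set is a single point if the coupling is extreme and $L>K$. It is finite if the coupling is extreme and $L=K$, and then has at least two points on an open set of parameters. In every other case it contains an interval. Monotone binary responses and rank-preserving ordinal responses have extreme couplings. In the first case the data also identify the latent treatment probabilities, the principal outcome laws and which connected extreme coupling holds. For a monotone binary response, the candidate effects come from one explicit quadratic. The finite identified sets are generically stable under small violations of the coupling and exclusion assumptions.
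\end{abstract}

\section{Introduction}

A first intervention sometimes matters only because it informs a second. A trial may randomize patients between two diagnostic tests and leave therapy to clinicians, who act on the result and on an unrecorded impression of severity. The choice of test may affect health only through therapy, while therapy remains confounded given the recorded history. Latent sequential ignorability (LSI) takes the confounder to be the principal stratum, here the pair of results that the two tests would give \citep{fr2002,rmm2020}.

\citet{ohnishi2026} derives sharp bounds under LSI for a binary response and a specified coupling of the potential responses. The model has a feature that those bounds barely use. The hidden confounder in one initial arm is recorded in the other. The other arm therefore shows how the confounder relates to the outcome, although only after latent selection of its own. It enters the bounds through its response margin alone, because nothing links the outcome laws of the two arms. We ask whether the arms can correct each other once the initial treatment is excluded from the outcome.

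The answer depends on a graph whose vertices are the observed response cells and whose edges are the principal strata. We assume that it is connected. If it is a tree, any latent selection is equivalent to a reweighting of the coupling. This gives an explicit identification formula when the principal outcome laws under one action are linearly independent (Theorem~\ref{thm:tree}). Our main result, Theorem~\ref{thm:main}, covers every finite response and outcome. The population effect is point identified at almost every parameter value if and only if the graph is a tree and the outcome has more levels than the response. Neither effect heterogeneity nor the latent treatment probabilities are restricted, beyond positivity.

A monotone binary response with a binary outcome lies exactly at the threshold. Section~\ref{sec:binary} reduces this case to a quadratic, and gives an example in which sharp LSI intervals containing zero become two positive points. Section~\ref{sec:shift} shows that, for a binary response and under stated nondegeneracy conditions, a location-shift model restores identification on a cycle and identifies the coupling. Section~\ref{sec:inference} treats stability and pointwise inference.

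Under ordinary sequential ignorability, exclusion yields the Verma constraint \citep{robins1986,vp1990} and can improve efficiency \citep{liu2021}. Without ignorability, an instrument generally only bounds the population effect \citep{bp1997}, and monotonicity of the treatment in the instrument does not narrow the bounds \citep{bai2024}. Stronger conclusions have used homogeneity \citep{wt2018}, two proxies \citep{miao2018} or parametric components \citep{rmm2020,jz2026}. Latent ignorability of missing outcomes leads to similar mixtures. It is usually completed by restrictions on the latent selection probabilities \citep{fr1999,ncs2024}, which we leave free. Our use of pure cells follows \citet{ir1997}. \citet{jdg2016} identify principal effects from several trials, and \citet{ki2026} characterize the supports that identify a joint law of potential responses. Neither has a confounded later treatment. We also borrow the compatibility argument for conditional distributions from \citet{ap1989}, and the generic notion of identification from latent class analysis \citep{amr2009}.

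\section{Sequential decisions and the coupling graph}

\subsection{Data and estimands}
All statements are conditional on a fixed value of the baseline covariates, which we suppress. The data are $(Z_1,S,Z_2,Y)$. The treatments $Z_1$ and $Z_2$ are binary, the intermediate response $S$ takes values in $\{0,\dots,K-1\}$ with $K\ge2$, and $Y$ is real. Write $S(j)$ and $Y(j,a)$ for the potential variables under $Z_1=j$ and $Z_2=a$, and $U=(S(0),S(1))$ for the principal stratum. The population target is $\E\{Y(j,1)-Y(j,0)\}$, and principal targets condition on $U$. Means are assumed finite wherever they are used. For a probability $x$, put $x^{(1)}=x$ and $x^{(0)}=1-x$.

\subsection{Assignment and exclusion assumptions}
The first three assumptions are those of \citet{ohnishi2026}.

\begin{assumption}[Consistency]\label{a:cons}
$S=S(Z_1)$ and $Y=Y(Z_1,Z_2)$.
\end{assumption}

\begin{assumption}[LSI]\label{a:lsi}
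With $\mathbf Y$ the vector of four potential outcomes, $Z_1\indep(U,\mathbf Y)$ and $Z_2\indep\mathbf Y\mid Z_1,U$.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
Both initial arms have positive probability. For a fixed $\epsilon\in(0,1/2)$, $\Prob(Z_2=1\mid Z_1,U)\in[\epsilon,1-\epsilon]$ almost surely.
\end{assumption}

\begin{assumption}[Exclusion]\label{a:excl}
In each stratum $u$ of positive probability, $Y(0,a)$ and $Y(1,a)$ have a common law $G_{au}$, for $a=0,1$.
\end{assumption}

Exclusion also rules out effects on $Y$ that pass through $S$ without passing through $Z_2$. It suits a first treatment that changes what is measured or reported. It allows $Z_1$ to affect $Z_2$ differently in every stratum. With $e_u=\Prob(U=u)$ and $m_{au}$ the mean of $G_{au}$, the population target in either arm is
\[
\tau=\sum_ue_u(m_{1u}-m_{0u}).
\]

\subsection{Observed cells and response coupling}
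A cell is a pair $v=(j,s)$. The data identify
\[
p_v=\Prob(S=s\mid Z_1=j),\qquad q_v=\Prob(Z_2=1\mid Z_1=j,S=s),
\]
and the law $F_{av}$ of $Y$ given $(Z_1,S,Z_2)=(j,s,a)$. The coupling $e$ has margins $p$. Its \emph{graph} has the $2K$ cells as vertices, and each stratum $u=(u_0,u_1)$ with $e_u>0$ is an edge joining $(0,u_0)$ to $(1,u_1)$. Let $E$ be the edge set and $E_v$ the set of edges at $v$. A cell is pure if $|E_v|=1$. Put $\sigma_v=1$ in arm $0$ and $\sigma_v=-1$ in arm $1$.

\begin{assumption}[Connected coupling]\label{a:conn}
The coupling $e$ is specified, and its graph is connected.
\end{assumption}

The two sides of a connected component have equal probability. With positive margins, connectedness is therefore automatic unless nonempty proper sets of response levels in the two arms have exactly equal probabilities.

A coupling is an extreme point of the set of couplings with its margins if and only if its graph has no cycle \citep{kw1968}. Under Assumption~\ref{a:conn}, extreme couplings are thus trees. The rank-preserving coupling of an ordinal response is extreme. For $K=2$, monotonicity with $e_{01}>0$ gives the path with edges $00$, $01$ and $11$, whereas every finite positive odds ratio gives a four-cycle.

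\section{Identified population and principal effects}

\subsection{One representation for both initial arms}
For $v=(j,s)$ and $u\in E_v$, let $h_{vu}=\Prob(Z_2=1\mid Z_1=j,U=u)$. Define the $2K\times|E|$ matrix of selected shares $T_a=T_a(h)$ by
\[
T_{a,vu}=\frac{e_uh_{vu}^{(a)}}{\sum_{u'\in E_v}e_{u'}h_{vu'}^{(a)}}\quad(u\in E_v),
\]
with zeros elsewhere. Its rows sum to one. Call $(h,G)$ \emph{compatible} if it arises from a full-data law that satisfies the assumptions and reproduces the observed law.

\begin{proposition}[Compatibility]\label{prop:compat}
Under Assumptions~\ref{a:cons}--\ref{a:conn}, probabilities $h_{vu}\in[\epsilon,1-\epsilon]$ and laws $G_{au}$ are compatible if and only if
\begin{equation}\label{eq:compat}
p_vq_v=\sum_{u\in E_v}e_uh_{vu},\qquad F_{av}=\sum_{u\in E_v}T_{a,vu}G_{au}\qquad\text{for all }v,a.
\end{equation}
The same holds if exclusion is strengthened to $Y(0,a)=Y(1,a)$ almost surely.
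\end{proposition}

The proof is in Section~\ref{s:compat}. We write $\mathcal I$ for the set of values of $\tau$ over compatible pairs. Each $G_{au}$ now occurs in two observed mixtures, one from each arm, but with different unknown weights.

\subsection{Selection as a reweighted coupling}
A vector $b$ satisfies $b^\top T_a=0$ exactly when the numbers $x_{av}=\sigma_vb_v/(p_vq_v^{(a)})$ satisfy
\begin{equation}\label{eq:edge}
x_{av}h_{vu}^{(a)}=x_{av'}h_{v'u}^{(a)}\qquad\text{for every edge }u=vv'.
\end{equation}
These equations can conflict around a cycle. On a tree they cannot.

\begin{theorem}[Reweighted balance]\label{thm:tree}
Suppose Assumptions~\ref{a:cons}--\ref{a:conn} hold and the graph is a tree. The outcome is arbitrary.
\begin{enumerate}[label=(\roman*),nosep]
\item For each $a$ there is a positive probability vector $\tilde e_a$ on $E$, with margins $\tilde p_{av}=\sum_{u\in E_v}\tilde e_{au}$, such that $T_{a,vu}=\tilde e_{au}/\tilde p_{av}$ for $u\in E_v$. The matrix $T_a$ has full column rank, and $b_a=(\sigma_v\tilde p_{av})_v$ spans its left kernel. In particular,
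\begin{equation}\label{eq:balance}
\sum_s\tilde p_{a,(0,s)}F_{a,(0,s)}=\sum_s\tilde p_{a,(1,s)}F_{a,(1,s)}.
\end{equation}
\item The vector $\tilde e_a$ is a linear function of $b_a$, and
\begin{equation}\label{eq:recover}
h_{vu}^{(a)}=q_v^{(a)}\,\frac{p_v}{\tilde p_{av}}\,\frac{\tilde e_{au}}{e_u}.
\end{equation}
\item Suppose that for one action $a$ the laws $F_{av}$ span a space of dimension $2K-1$, or equivalently that the laws $G_{au}$ are linearly independent. Then $h$ and the principal outcome laws under both actions are identified.
\end{enumerate}
\end{theorem}

\begin{proof}
On a tree, \eqref{eq:edge} propagates the value at one vertex to all others through positive factors. The left kernel is therefore a line, and the rank is $2K-1=|E|$. Choose $b_a$ on this line with entries in arm $0$ summing to one. Then $\sigma_vb_{av}>0$ for every $v$. For an edge $u=vv'$, let $\tilde e_{au}$ be the common value of $\sigma_vb_{av}T_{a,vu}$ and $\sigma_{v'}b_{av'}T_{a,v'u}$. Summing over $E_v$ gives $\tilde p_{av}=\sigma_vb_{av}$, which proves (i).

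Edge weights on a tree are recovered linearly from their vertex sums by removing leaves one at a time. Equating the two expressions for $T_{a,vu}$ then gives (ii).

For (iii), full column rank shows that the $F_{av}$ and the $G_{au}$ have the same span. If its dimension is $2K-1$, the $F_{av}$ satisfy only one linear relation up to scale. All compatible pairs then share $b_a$, and hence $h$. This determines $T_0$ and $T_1$, and full column rank determines $G$ from \eqref{eq:compat}.
\end{proof}

If $h_{vu}=q_v$ throughout, then $\tilde e_a=e$ and \eqref{eq:balance} is the Verma constraint. On a tree, the constraint survives arbitrary latent selection with changed weights, and the weights reveal the selection. For a monotone binary response, the pure cells give $G_{a,00}$ and $G_{a,11}$. The line from each of these through the corresponding mixed-cell law contains $G_{a,01}$, so that law is the intersection of two observed lines. Part (iii) holds for every $h$, so $Z_1$ need not shift the later treatment at all.

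\subsection{The identification threshold}
Linear independence requires at least $2K-1$ outcome levels. Theorem~\ref{thm:tree} leaves open whether fewer suffice and whether a tree is needed. Suppose now that the potential outcomes take $L\ge2$ known values. Let $\Theta$ be the compact set of pairs $(h,G)$ with $h_{vu}\in[\epsilon,1-\epsilon]$ and each $G_{au}$ in the probability simplex. ``Almost every'' refers to Lebesgue measure on $\Theta$ for the true pair. Competing pairs range over all of $\Theta$.

\begin{theorem}[Classification of the identified set]\label{thm:main}
Suppose Assumptions~\ref{a:cons}--\ref{a:conn} hold and the outcome has $L\ge2$ levels.
\begin{enumerate}[label=(\alph*),nosep]
\item If the graph is a tree and $L>K$, then for almost every $(h,G)$ no other pair is compatible, and $\mathcal I=\{\tau\}$. Moreover, no other coupling whose graph is a tree admits a compatible pair.
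\item If the graph is a tree and $L=K$, then for almost every $(h,G)$ only finitely many pairs are compatible. On a nonempty open subset of $\Theta$, the set $\mathcal I$ has at least two points.
\item If the graph is a tree and $L<K$, or if the graph has a cycle, then for almost every $(h,G)$ the set $\mathcal I$ contains an open interval around $\tau$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{s:main}. A count explains the location of the threshold. On a tree, $h$ has $2(K-1)$ free coordinates once $q$ is matched. Equation~\eqref{eq:balance} imposes $L-1$ conditions for each action, and both actions share $h$. Thus $K+1$ outcome levels can suffice, even when the $2K-1$ principal laws are necessarily dependent. The proof must also exclude distant solutions in (a). In (b) and (c), it must show that the ambiguity reaches $\tau$. This is a real issue under LSI, since the contraction of \citet{ohnishi2026} changes $h$ while preserving every population marginal law.

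Part (a) also applies to a continuous outcome grouped into $K+1$ classes. If the grouped parameter is not exceptional, then $h$ is identified, and \eqref{eq:compat} returns the ungrouped laws. By part (c), no finite outcome resolution generically compensates for a cycle.

\subsection{Computation for a monotone binary response}\label{sec:binary}
Let $K=2$ and $E=\{00,01,11\}$. The cell $(j,j)$ mixes strata $jj$ and $01$, and the cell $(1-j,j)$ is pure. Denote their observed means under action $a$ by $\mu_{ja}$ and $\nu_{ja}$, respectively. Write $w_j=e_{01}/p_{(j,j)}$, $q_j=q_{(j,j)}$ and $h_j=h_{(j,j),01}$. Positivity confines $h_j$ to
\[
\mathcal H_j=\{x\in[\epsilon,1-\epsilon]:(q_j-w_jx)/(1-w_j)\in[\epsilon,1-\epsilon]\}.
\]
Define the observed quantities
\begin{gather*}
C_{ja}=q_j^{(a)}(\mu_{ja}-\nu_{ja})/w_j,\qquad
\ell_a(x)=C_{1a}-(\nu_{0a}-\nu_{1a})x^{(a)},\\
Q(x)=\ell_0(x)\ell_1(x)-C_{01}x\,\ell_0(x)-C_{00}(1-x)\ell_1(x).
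\end{gather*}

\begin{proposition}[Two candidates]\label{prop:binary}
Under Assumptions~\ref{a:cons}--\ref{a:conn} with this coupling, every compatible pair satisfies
\[
Q(h_1)=0,\qquad m_{a,01}=\nu_{1a}+C_{1a}/h_1^{(a)},\qquad m_{a,jj}=\nu_{ja}.
\]
Unless $Q$ is the zero polynomial, the population effect and each principal mean effect therefore have at most two compatible values. If $Y\in\{0,1\}$ and $C_{01}\ne0$, a root $x$ of $Q$ is attained if and only if $x\in\mathcal H_1$, $\ell_1(x)\ne0$, $C_{01}x/\ell_1(x)\in\mathcal H_0$ and both implied means $m_{a,01}$ lie in $[0,1]$.
\end{proposition}

The proof and the calculation for the next example are in Section~\ref{s:binary}.

\begin{example}[An interval becomes two points]\label{ex:two}
Let the three strata have equal mass, with every $q_v=1/2$, $\epsilon=0.1$ and a binary outcome. Let $(\nu_{0a},\mu_{0a},\mu_{1a},\nu_{1a})$ equal $(0.1,0.25,0.75,0.9)$ for $a=1$ and $(0.15,0.225,0.475,0.55)$ for $a=0$. Without exclusion, the sharp population intervals are $[-0.170,0.422]$ in arm $0$ and $[-0.211,0.381]$ in arm $1$. With exclusion,
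\[
Q(x)=-\tfrac15\bigl(x-\tfrac14\bigr)\bigl(x-\tfrac34\bigr),\qquad \mathcal I=\{0.05,\,0.25\}.
\]
This set excludes zero and both g-formula contrasts, $2/15$ and $1/6$.
\end{example}

\citet{ohnishi2026} asks whether the reduction to assignment endpoints extends to restrictions that link cells. It fails for exclusion. In Example~\ref{ex:two}, $\mathcal H_1=[0.1,0.9]$, and neither endpoint is compatible.

\subsection{Identification on a cycle through location shifts}\label{sec:shift}
Exclusion links the initial arms but leaves the two later actions unrelated. Linking the actions as well can overcome a cycle. In a \emph{shift model}, the law of $Y(j,a)$ given $U=u$ is an unknown law $G_u$ translated by an unknown $\beta_{jau}$, with $\beta_{00u}=0$. Neither exclusion nor a coupling is specified.

\begin{proposition}[Identification of the coupling]\label{prop:shift}
Let $K=2$. Suppose the true law is a shift model satisfying Assumptions~\ref{a:cons}--\ref{a:pos}, all four strata have positive mass, and the following hold.
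\begin{enumerate}[label=(\roman*),nosep]
\item The family of all translates of the four laws $G_u$ is linearly independent.
\item In each cell $(j,s)$, the two strata differ in their treatment probabilities or in their effects $\beta_{j1u}-\beta_{j0u}$.
\end{enumerate}
Then every shift model that satisfies Assumptions~\ref{a:cons}--\ref{a:pos} and has the same observed law has the same $e$, $h$, $\beta$ and $(G_u)$.
\end{proposition}

The proof is in Section~\ref{s:shift}. Normal laws with four distinct variances satisfy (i) \citep{ys1968}, but competing models may have any shapes. By (ii), latent selection itself can supply the variation that identifies the association between $S(0)$ and $S(1)$.

\section{Stability and inference}\label{sec:inference}
An arbitrarily small extra stratum creates a cycle, so it matters whether the conclusions for trees deteriorate gradually. Call a full-data law an \emph{$\eta$-perturbation} if it satisfies Assumptions~\ref{a:cons}--\ref{a:pos} on the same outcome support and the following total variation distances are at most $\eta$:
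\begin{itemize}[nosep]
\item between its coupling and $e$;
\item between its laws of $Y(0,a)$ and $Y(1,a)$ in each of its strata;
\item between its law of $(S,Z_2,Y)$ given $Z_1=j$ and the true one, for each $j$.
\end{itemize}

\begin{proposition}[Stability]\label{prop:stable}
In cases (a) and (b) of Theorem~\ref{thm:main}, for almost every true $(h,G)$ there is $C<\infty$ with the following property. For every $\eta\ge0$, both population contrasts of every $\eta$-perturbation lie within $C\eta$ of the finite set $\mathcal I$.
\end{proposition}

\begin{corollary}[Pointwise inference]\label{cor:inference}
In case (a), take independent observations without covariates. Fit $\Prob(Z_1=1)$, the masses on the given tree and $(h,G)\in\Theta$ by maximum likelihood. For almost every true $(h,G)$, the estimator of $\tau$ is root-$n$ consistent and asymptotically normal. Pearson's goodness-of-fit statistic converges in law to $\chi^2_{2(L-K)}$.
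\end{corollary}

The proofs are in Section~\ref{s:stable}. The assumptions are therefore jointly testable in the point-identified case.

\section{Discussion}
The classification is generic, and its exceptional set contains cases of interest. If all strata share an outcome law under each action, for example, the outcomes carry no information about $h$. We make no uniformity claim near such cases and have not studied finite-sample performance. Two identification problems also remain. One is the largest finite number of solutions when $L=K>2$. The other is an efficient computation of $\mathcal I$ on a cycle, where Proposition~\ref{prop:compat} gives a bilinear program.

\clearpage
\begin{center}{\Large\bfseries Supplementary material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

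\section{Coordinates and two lemmas}\label{s:coord}
Put $r=L-1$. A law on the $L$ outcome values is represented by its first $r$ moments. This is an affine change of coordinates, and it maps the simplex onto a convex body $\Delta\subset\R^r$. Stack the moments of the $G_{au}$ in an $|E|\times r$ matrix $g_a$, whose first column is $m_a$. Stack those of the $F_{av}$ in $f_a$. The observation map is
\[
\Phi(h,g)=(q,f_0,f_1),\qquad f_a=T_a(h)g_a.
\]
It is analytic on the connected open set $\Omega=(0,1)^{2|E|}\times\R^{2|E|r}$, which contains $\Theta$. A nonzero analytic function on a connected open set vanishes only on a null set. Hence a Jacobian that has full rank at one point of $\Omega$ has full rank almost everywhere in $\Theta$.

Let $H_q$ be the set of $h\in(0,1)^{2|E|}$ that reproduce $q$. In the rest of this section the graph is a tree, so $H_q$ has dimension $d=2|E|-2K=2(K-1)$. Since $K\ge2$, the tree is not a star. We can therefore fix an edge $u^*=v_0v_1$ whose endpoints both have degree at least two. Rescale the vectors of Theorem~\ref{thm:tree} as $\hat b_a=b_a/\tilde e_{au^*}$. For fixed $f$, define on $H_q$
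\[
\Psi_f(h)=\bigl(\hat b_0(h)^\top f_0,\ \hat b_1(h)^\top f_1\bigr)\in\R^{2r}.
\]

\begin{lemma}\label{lem:chart}
Each $b_a$ is injective on $H_q$. Each $\hat b_a$ is a local diffeomorphism from $H_q$ into a $d$-dimensional affine space $B\subset\one^\perp$ with $0\notin B$. If $\Phi(h,g)=(q,f)$ and $D\Psi_f(h)$ is injective, then $D\Phi(h,g)$ is injective.
\end{lemma}

\begin{proof}
Taking signed vertex sums maps $\R^E$ into $\one^\perp$. Leaf removal shows that this map is injective, and both spaces have dimension $2K-1$. Let $B$ be the image of the edge vectors equal to one at $u^*$. Formula \eqref{eq:recover} is invariant to the scale of $b_a$, and gives a smooth left inverse of both $b_a$ and $\hat b_a$. The first two claims follow.

Suppose $D\Phi$ annihilates $(\dot h,\dot g)$. Then $\dot h$ is tangent to $H_q$ and $\dot f_a=0$. Differentiating the identity $\hat b_a(h)^\top T_a(h)g_a=0$ gives $D\Psi_f(h)\dot h=0$, so $\dot h=0$. Then $T_a\dot g_a=0$, so $\dot g=0$.
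\end{proof}

\begin{lemma}\label{lem:twin}
If $L=K$, two interior points of $\Theta$ have the same image under $\Phi$, different values of $\tau$, and injective $D\Phi$. If $L\ge K$, then $D\Phi$ is injective almost everywhere.
\end{lemma}

\begin{proof}
Let $L=K$, so $d=2r$, and take $q\equiv1/2$. Consider the two-parameter family in $H_q$ with $h_{v_iu^*}=\alpha_i$ for $i=0,1$. The other edges at $v_i$ share the probability that preserves $q_{v_i}$, and all remaining probabilities are $1/2$. Write $t_{ai}=T_{a,v_iu^*}=2e_{u^*}\alpha_i^{(a)}/p_{v_i}$.

Deleting $u^*$ splits the tree into the sides of $v_0$ and $v_1$. The edge weights corresponding to $\hat b_a$ are one at $u^*$ and
\[
e_u\,\frac{1/t_{ai}-1}{p_{v_i}-e_{u^*}}\qquad\text{for }u\text{ on the side of }v_i,
\]
since these weights reproduce every row of $T_a$. On this family, $\hat b_a$ is thus an affine function of $(1/\alpha_0^{(a)},1/\alpha_1^{(a)})$.

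Let $h$ and $h'$ correspond to $\alpha=(\frac12,\frac12)$ and $\alpha'=(\frac12+\zeta,\frac12-\zeta)$. Choose $\zeta>0$ small enough that all probabilities lie in $(\epsilon,1-\epsilon)$. Let $\xi_a$ and $\xi'_a$ be the preimages of $\hat b_a(h')-\hat b_a(h)$ under $D\hat b_a(h)$ and $D\hat b_a(h')$. By the affine dependence just found, they are tangent to the family. Differentiating the reciprocals gives their $\alpha$-coordinates:
\begin{align*}
\xi_1&=\zeta\Bigl(\frac1{1+2\zeta},\frac{-1}{1-2\zeta}\Bigr),&
\xi_0&=\zeta\Bigl(\frac1{1-2\zeta},\frac{-1}{1+2\zeta}\Bigr),\\
\xi'_1&=\zeta\,(1+2\zeta,\,-1+2\zeta),&
\xi'_0&=\zeta\,(1-2\zeta,\,-1-2\zeta).
\end{align*}
The two vectors in each line are linearly independent.

Let $V_a=\{z\in\R^{2K}:\hat b_a(h)^\top z=\hat b_a(h')^\top z=0\}$. Let $V$ be the linear space of $f$ such that all columns of $f_a$ lie in $V_a$, for $a=0,1$. Each $f\in V$ determines unique $g,g'$ with $T_a(h)g_a=f_a=T_a(h')g_a'$. We claim that the three polynomials
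\begin{equation}\label{eq:three}
\det D\Psi_f(h),\qquad\det D\Psi_f(h'),\qquad\tau(g')-\tau(g)
\end{equation}
are nonzero on $V$.

Because $0\notin B$, every affine function on $B$ has the form $b\mapsto b^\top z$. As $z$ ranges over $V_a$, the differential of $\hat b_a^\top z$ at $h$ therefore ranges over all covectors that annihilate $\xi_a$. Extend $\xi_0,\xi_1$ to a basis of the tangent space, with dual basis $\omega_0,\dots,\omega_{d-1}$. Assign $\omega_1$ to action $0$ and $\omega_0$ to action $1$, and divide the rest equally between the actions. Choosing columns of $f$ with these differentials makes the first determinant nonzero. The same argument with $\xi_0',\xi_1'$ handles the second.

For the third polynomial, let $m$ equal $t'_{1i}/(t'_{1i}-t_{1i})$ on the side of $v_i$ and zero at $u^*$. Let $m'$ agree with $m$ except that $m'_{u^*}=1$. Then $T_1(h)m=T_1(h')m'$. Indeed, at $v_i$ this reads $(1-t)c=t'+(1-t')c$ with $c=t'/(t'-t)$, and the other rows do not change. Use this vector as the first column of $f_1$ and set all other columns to zero. Then $\tau(g')-\tau(g)=e_{u^*}\ne0$.

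Choose $f\in V$ at which none of \eqref{eq:three} vanishes. Replace $f_a$ by $\one\gamma^\top+\lambda f_a$, where $\gamma$ is interior to $\Delta$ and $\lambda>0$ is small. Since $T_a\one=\one$, the matrices $g_a$ and $g_a'$ transform in the same way, and their rows become interior to $\Delta$. Both $\Psi_f$ and $\tau(g')-\tau(g)$ are multiplied by $\lambda$. Lemma~\ref{lem:chart} now gives the first assertion.

If $L>K$, append arbitrary columns to $g_0$ and $g_1$. Then $D\Psi_f(h)$ remains injective. For every $L\ge K$, the differential $D\Phi$ is thus injective at one point of $\Omega$, and hence almost everywhere.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:compat}}\label{s:compat}
\begin{proof}
Consistency and ignorability of $Z_1$ give stratum $u\in E_v$ the share $e_u/p_v$ in cell $v$. This yields the equation for $q_v$, and Bayes' rule gives the selected shares $T_{a,vu}$. By LSI and exclusion, the selected members of stratum $u$ have outcome law $G_{au}$.

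Conversely, draw $U$ from $e$. Given $U$, draw $Y(0,a)=Y(1,a)$ from $G_{aU}$, independently for the two values of $a$. Draw $Z_1$ independently with its observed law. Draw $Z_2$ with the probability that $h$ assigns to $(Z_1,U)$, using independent randomness. The assumptions hold, and \eqref{eq:compat} gives the observed law.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:main}
\begin{proof}[Proof of part (a)]
A spanning tree supports at most one coupling with margins $p$. It therefore suffices to treat one competing tree coupling $e'$, possibly equal to $e$. Fix the true $h$, and hence $q$. Let $H'_q$ and $b'_a$ be the objects defined from $e'$. If $h'\in H_q'$ is part of a compatible pair, then \eqref{eq:balance} gives
\begin{equation}\label{eq:competitor}
c_a(h')^\top g_a=0\quad(a=0,1),\qquad\text{where }c_a(h')=T_a(h)^\top b'_a(h').
\end{equation}
The vectors $b_a$ and $b'_a$ have the same normalization. So $c_a(h')=0$ exactly when $b_a'(h')=b_a(h)$. By Lemma~\ref{lem:chart}, this holds for at most one $h'$ for each $a$. We distinguish three cases.

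\emph{Neither $c_a$ vanishes.} Over this open set of $h'$, the $2r$ equations \eqref{eq:competitor} have independent derivatives in $g$. Their solutions $(h',g)$ form a manifold of dimension $\dim g+d-2r$. This is less than $\dim g$ because $L>K$. The projection of the manifold onto $g$ is therefore null.

\emph{Exactly one $c_a$ vanishes.} There are at most two such $h'$. Each confines $g$ to a proper linear subspace.

\emph{Both vanish.} If $e'=e$, injectivity gives $h'=h$, and full column rank gives $g'=g$. Suppose $e'\ne e$. We show that this case does not occur for almost every $h$.

The two models share $p$, $q$, $b_0$ and $b_1$. They therefore satisfy \eqref{eq:edge}, each on its own edges, with the same positive array $x=x(h)$. For cells $v,v'$ in opposite arms, put
\[
D_{vv'}(x)=x_{0v}x_{1v'}-x_{0v'}x_{1v},\qquad R_{vv'}(x)=\frac{x_{1v'}(x_{0v}-x_{0v'})}{D_{vv'}(x)}.
\]
When $D_{vv'}\ne0$, the two equations \eqref{eq:edge} for $u=vv'$ have the unique solution $h_{vu}=R_{vv'}$, $h_{v'u}=R_{v'v}$. Choose a cell $v$ at which some stratum has different masses under $e$ and $e'$. The two models have the same $p_vq_v$, so $x(h)$ is a zero of the polynomial
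\[
P(x)=\Bigl\{\prod_{v'}D_{vv'}(x)^2\Bigr\}\sum_{v'}(e_{vv'}-e'_{vv'})R_{vv'}(x).
\]
Here $v'$ ranges over the opposite arm, and the squared factors cover the case of a vanishing denominator. The polynomial is nonzero, because $R_{vv'}$ depends on $(x_{0v'},x_{1v'})$ and no other term of the sum does. It is homogeneous in each of $x_0$ and $x_1$.

It remains to show that the analytic function $h\mapsto P(x(h))$ is nonzero. Let $O$ be the open set of positive $x$ such that $D_{vv'}\ne0$ and $R_{vv'},R_{v'v}\in(0,1)$ on every edge of $e$. By \eqref{eq:edge}, $D_{vv'}(x(h))=0$ on an edge $u=vv'$ only if $h_{vu}=h_{v'u}$. Hence $O$ is nonempty, and it contains some $x^\circ$ with $P(x^\circ)\ne0$. For $h=R(x^\circ)$, the array $x^\circ$ solves \eqref{eq:edge}. So $x_a(h)$ is a positive multiple of $x_a^\circ$ for each $a$, and $P(x(h))\ne0$.

For almost every $h$, the exceptional values of $g$ thus form a null set. The exceptional set of pairs is semialgebraic, hence measurable, and Fubini's theorem completes the proof.
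\end{proof}

\begin{proof}[Proof of part (b)]
When $L=K$, the domain and codomain of $\Phi$ both have dimension $4K^2-2K$. The critical points form a null set by Lemma~\ref{lem:twin}, and the critical values form a null set by Sard's theorem. Countably many open sets on which $\Phi$ is a diffeomorphism cover the regular points. So the preimage of the critical values is also null. At almost every true pair, all points of its fibre are therefore isolated. The intersection of the fibre with $\Theta$ is compact, and hence finite.

Now take the two points of Lemma~\ref{lem:twin}. By the inverse function theorem, they have neighbourhoods in $\Theta$ with a common image. These can be chosen so that the two ranges of $\tau$ are disjoint. Every true pair in either neighbourhood then has $|\mathcal I|\ge2$.
\end{proof}

\begin{proof}[Proof of part (c)]
We find one point of $\Omega$ at which $(\Phi,\tau)$ is a submersion. It is then a submersion at almost every interior point of $\Theta$. Submersions are open maps, so the true value of $\Phi$ occurs in $\Theta$ together with every effect sufficiently close to $\tau$.

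The map $h\mapsto q$ is linear and onto, so it suffices to consider $(f_0,f_1,\tau)$ with $h$ restricted to $H_q$. Write a linear relation among their differentials as
\[
\operatorname{tr}(\Gamma_1^\top\dot f_1)-\operatorname{tr}(\Gamma_0^\top\dot f_0)=\kappa\dot\tau,
\]
where $\Gamma_a$ has rows $\Gamma_{av}\in\R^r$. Let $\iota$ be the first coordinate vector of $\R^r$. Varying $g$ gives
\begin{equation}\label{eq:dual1}
T_a^\top\Gamma_a=\kappa\,e\,\iota^\top\qquad(a=0,1).
\end{equation}
When $h$ varies, $\dot T_{a,vu}=(2a-1)e_u\dot h_{vu}/(p_vq_v^{(a)})$, subject only to $\sum_{u\in E_v}e_u\dot h_{vu}=0$. Hence, for every $v$,
\begin{equation}\label{eq:dual2}
\sum_a\Gamma_{av}\cdot g_{au}\big/q_v^{(a)}\quad\text{is constant in }u\in E_v.
\end{equation}
We must find $(h,g)$ at which these conditions force $\kappa=0$ and $\Gamma_0=\Gamma_1=0$.

\emph{A graph with a cycle.} Choose a spanning tree and an edge $u=vv'$ outside it. Set $h_{vu}=1/3$ and all other probabilities to $1/2$. In \eqref{eq:edge}, the tree edges make $x_a$ constant, and the edge $u$ makes that constant zero. Thus $T_0^\top$ and $T_1^\top$ are injective. By \eqref{eq:dual1}, all columns of $\Gamma_a$ except the first vanish.

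Take $m_0=0$ and let $m_1$ have distinct entries. Then \eqref{eq:dual2} gives $\Gamma_{1w}=0$ at every cell $w$ of degree at least two. This includes both endpoints of $u$, so row $u$ of \eqref{eq:dual1} reads $\kappa e_u=0$. Hence $\kappa=0$, and injectivity gives $\Gamma_a=0$.

\emph{A tree with $L<K$.} Take $h\equiv1/2$. Equation~\eqref{eq:dual1} becomes $\Gamma_{av}/p_v+\Gamma_{av'}/p_{v'}=\kappa\iota$ on every edge. By connectedness,
\[
\Gamma_{av}=p_v(\kappa\iota/2+\sigma_vc_a)\qquad\text{for some }c_0,c_1\in\R^r.
\]
Let $A_j\subset\R^E$ be the space of vectors that depend only on $u_j$. Connectedness also gives $A_0\cap A_1=\R\one$. With $M=m_0+m_1$ and $N=g_0c_0+g_1c_1$, condition \eqref{eq:dual2} says
\[
\kappa M/2+N\in A_0,\qquad\kappa M/2-N\in A_1.
\]

Choose nonconstant $M_j\in A_j$. The vectors $\one$, $M_0-M_1$ and $M_0+M_1$ are linearly independent. Since $2r+2=2L\le|E|$, we can add $2r-1$ further vectors and retain independence. Use them as the columns of $g_0$ and $g_1$ other than $m_1$, and set $m_1=M_0+M_1-m_0$. Then $M=M_0+M_1$, and the $2r$ columns of $g$ together with $\one$ and $M_0-M_1$ are independent. Now
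\[
N-\kappa(M_0-M_1)/2=(\kappa M/2+N)-\kappa M_0=\kappa M_1-(\kappa M/2-N)
\]
lies in $A_0\cap A_1$ and is therefore constant. Independence gives $\kappa=0$ and $c_0=c_1=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:binary}}\label{s:binary}
\begin{proof}
The pure cells give $m_{a,jj}=\nu_{ja}$. Stratum $01$ has selected share $w_jh_j^{(a)}/q_j^{(a)}$ in cell $(j,j)$. The remaining mean equations in \eqref{eq:compat} are thus
\[
C_{ja}=h_j^{(a)}(m_{a,01}-\nu_{ja}).
\]
Those with $j=1$ give the stated means. After substitution, those with $j=0$ become
\begin{equation}\label{eq:pair}
h_0\,\ell_1(h_1)=C_{01}h_1,\qquad(1-h_0)\,\ell_0(h_1)=C_{00}(1-h_1).
\end{equation}
Multiply the first by $\ell_0(h_1)$ and the second by $\ell_1(h_1)$, and add. This gives $Q(h_1)=0$, and $Q$ has degree at most two.

If $C_{01}\ne0$, the first equation forces $\ell_1(h_1)\ne0$ and determines $h_0$, so the listed conditions are necessary. Conversely, given a root $x$ that satisfies them, set $h_1=x$ and $h_0=C_{01}x/\ell_1(x)$. Dividing $Q(x)=0$ by $\ell_1(x)$ gives the second equation in \eqref{eq:pair}. Binary laws are determined by their means, so Proposition~\ref{prop:compat} applies.
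\end{proof}

\paragraph{Calculation for Example~\ref{ex:two}.}
Here $C_{01}=-C_{11}=0.15$ and $C_{00}=-C_{10}=0.075$. Thus $\ell_1(x)=0.8x-0.15$ and $\ell_0(x)=0.325-0.4x$, which gives the displayed $Q$. The two solutions are
\[
(h_1,h_0,m_{1,01},m_{0,01})=(\tfrac14,\tfrac34,0.3,0.45)\quad\text{and}\quad(\tfrac34,\tfrac14,0.7,0.25).
\]
Both are feasible, and $\tau=(0.3+m_{1,01}-m_{0,01})/3$.

Without exclusion, Proposition~1 of \citet{ohnishi2026} obtains the sharp interval by optimizing the component means at the two assignment endpoints. At either endpoint, the population mean of a mixed cell can differ from an observed mean $\mu\in[0.1,0.9]$ by any amount in $[-4\mu/9,\,4(1-\mu)/9]$. The mixed cell has probability $2/3$. The interval in arm $j$ is therefore its g-formula contrast plus $\frac8{27}[-1-\mu_{j1}+\mu_{j0},\ 1-\mu_{j1}+\mu_{j0}]$.

\subsection{Proof of Proposition~\ref{prop:shift}}\label{s:shift}
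\begin{proof}
Let $\mathbb F$ be the field of ratios of finite sums $\sum_lc_l\exp(\mathrm i\omega b_l)$ with real $c_l$ and $b_l$. A nonzero sum has isolated zeros. So complex functions of $\omega\in\R$, identified when equal almost everywhere, form a vector space over $\mathbb F$. By (i) and uniqueness of Fourier transforms, the characteristic functions $\varphi_u$ of the $G_u$ are linearly independent over $\mathbb F$.

For $v=(j,s)$, the data determine
\[
\chi_{av}=\E\bigl[\exp(\mathrm i\omega Y)\,1\{S=s,Z_2=a\}\mid Z_1=j\bigr]=\sum_{u:u_j=s}k_{avu}\varphi_u,
\qquad k_{avu}=e_uh_{vu}^{(a)}\exp(\mathrm i\omega\beta_{jau}).
\]
The determinant of the $2\times2$ matrix $(k_{avu})_{a,u}$ is zero in $\mathbb F$ only if the two strata have equal treatment probabilities and equal effects. By (ii), $\chi_{0v}$ and $\chi_{1v}$ therefore span the plane $W_v$ generated by the two $\varphi_u$ in cell $v$.

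Mark a competing model by primes. Its two terms in cell $v$ must span $W_v$. Hence both of its strata there have positive mass, and both $\varphi'_u$ lie in $W_v$. The planes of the two cells containing $u$ intersect in $\mathbb F\varphi_u$. So $\varphi'_u=\rho_u\varphi_u$ for some $\rho_u\in\mathbb F$, and comparing coefficients gives $k'_{avu}\rho_u=k_{avu}$.

For $j=a=0$ both coefficients are positive constants, so $\rho_u$ is constant. Continuity at $\omega=0$ gives $\rho_u=1$. Thus $G'_u=G_u$ and $k'=k$. It follows that $\beta'=\beta$ and $e'_uh_{vu}^{\prime(a)}=e_uh_{vu}^{(a)}$. Summing over $a$ gives $e'=e$, and then $h'=h$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:stable} and Corollary~\ref{cor:inference}}\label{s:stable}
\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\Phi_0$ be the true value of $\Phi$, and let $\mathcal S=\Phi^{-1}(\Phi_0)\cap\Theta$. By Lemma~\ref{lem:twin} and Section~\ref{s:main}, for almost every true pair $\mathcal S$ is finite and $D\Phi$ is injective at each of its points. There is then $C_1<\infty$ with
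\[
\operatorname{dist}(\vartheta,\mathcal S)\le C_1\|\Phi(\vartheta)-\Phi_0\|\qquad(\vartheta\in\Theta).
\]
Near $\mathcal S$ this follows from injectivity of the differential, and elsewhere from compactness.

Outcomes are bounded, so it suffices to treat $\eta<\min_{u\in E}e_u$. An $\eta$-perturbation then gives every edge of $E$ positive mass. Define $\vartheta\in\Theta$ from its treatment probabilities and its laws of $Y(0,a)$ on these edges. Replacing its coupling by $e$, and its laws of $Y(1,a)$ by those of $Y(0,a)$, changes each observed probability and each population contrast by $O(\eta)$. The denominators $p_vq_v^{(a)}$ are at least $\epsilon p_v$, so $\|\Phi(\vartheta)-\Phi_0\|=O(\eta)$. The constants do not depend on the perturbation. Since $\tau$ is Lipschitz on $\Theta$, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inference}]
We use the theorem of \citet{birch1964}. Suppose a multinomial model has an interior true parameter, positive cell probabilities, a smooth parametrization with injective differential there, and an inverse that is continuous at the true law. Then the maximum likelihood estimator is asymptotically normal at rate root-$n$. Pearson's statistic is asymptotically chi-squared, with degrees of freedom equal to the codimension of the model.

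The cell probabilities determine $\Prob(Z_1=1)$ and $p$ smoothly, and $p$ determines the masses on the tree linearly. Lemma~\ref{lem:twin} then gives an injective differential almost everywhere. Theorem~\ref{thm:main}(a) and compactness of $\Theta$ give continuity of the inverse. Almost every pair is interior and has positive cell probabilities. The model has $1+(2K-2)+(4K-2)L$ parameters, and the saturated model has $4KL-1$. The difference is $2(L-K)$. The delta method gives the claim for $\tau$.
\end{proof}

\end{document}
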